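# How Many Two-Step Models Does Pairwise Learning Need? Exact Rates for Every Kronecker Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A label matrix indexed by two kinds of objects can be smoothed first along its columns and then along its rows. This is two-step kernel ridge regression. Stock et al. (2018) showed that its spectral filter has qualification 1/2 when the two factor eigenvalues are comparable, and derived the rate $\min(m,q)^{-1/4}$ for an $m\times q$ matrix.

We study all linear methods that are sums of $R$ decomposable terms, the two-step method being the case $R=1$. Under polynomial spectral conditions we determine their optimal risk for every $R$, every smoothness and every shape of the matrix, allowing dependent labels. The constants do not depend on $R$. For roughly square matrices with $n$ independently perturbed labels, the minimax rate needs $\Theta(\log n)$ terms if the two spectra decay equally fast, and $\Theta(\log\log n)$ terms otherwise. We also show that no decomposable filter is admissible without the comparability condition, whereas $\Theta(\log(1/\lambda))$ terms are necessary and sufficient for any prescribed qualification.

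## 1 Introduction to pairwise learning with decomposable methods

### 1.1 Setting and data model

In drug screening, recommendation and network inference, each label belongs to an instance $u\in\mathcal U$ and a task $v\in\mathcal V$. We observe a complete matrix $\mathbf Y$ of $n=mq$ labels for instances $u_1,\dots,u_m$ and tasks $v_1,\dots,v_q$, with $m,q\ge2$. The aim is to predict for a new instance and a new task, which Stock et al. (2018) call Setting D.

Labels sharing an object may be dependent. We assume
$$Y_{ij}=\Psi(u_i,\xi_i,v_j,\zeta_j,\eta_{ij}),\qquad \mathbb EY_{ij}^2<\infty,$$
where $(u_i,\xi_i)$, $(v_j,\zeta_j)$ and $\eta_{ij}$ are three independent i.i.d. families, and $\xi_i,\zeta_j,\eta_{ij}$ are unobserved. Let $\rho_u,\rho_v$ be the laws of the objects and $f(u,v)=\mathbb E[Y_{11}\mid u_1=u,v_1=v]$. The excess risk of a predictor is $\|\hat f-f\|^2$, in the norm of $L^2(\rho_u\otimes\rho_v)$.

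Define the row effect $\varepsilon^u_i(v)=\mathbb E[Y_{ij}\mid u_i,\xi_i,v_j=v]-f(u_i,v)$, and the column effect $\varepsilon^v_j$ symmetrically. Write
$$Y_{ij}=f(u_i,v_j)+\varepsilon^u_i(v_j)+\varepsilon^v_j(u_i)+\varepsilon_{ij}.\tag{1}$$
Given the objects, the row effects are independent and centered, and so are the column effects. The remainders $\varepsilon_{ij}$ are conditionally centered and uncorrelated, because two of them share at most one unobserved variable and each has mean zero given that variable. Our only noise assumption is
$$\mathbb E\big[\|\varepsilon^u_1\|^2\mid u_1\big]\le\tau_u^2,\qquad \mathbb E\big[\|\varepsilon^v_1\|^2\mid v_1\big]\le\tau_v^2,\qquad \mathbb E[\varepsilon_{11}^2\mid u_1,v_1]\le\tau^2 .\tag{2}$$
Independent label noise is the case $\tau_u=\tau_v=0$.

### 1.2 Existing guarantees for the two-step method

Two-step kernel ridge regression (KRR) is due to Pahikkala et al. (2014) and Romera-Paredes and Torr (2015). Its filter is a function of an instance eigenvalue $\sigma$ times a function of a task eigenvalue $s$. Stock et al. (2018, Theorem 6) prove that this filter is admissible with qualification $1/2$, provided that $\sigma,s\le a\sqrt{\sigma s}$ for a constant $a$. Their Corollary 1 states consistency with excess risk $O(\min(m,q)^{-1/4})$. As with any such rate, a smoothness condition on $f$ has to be understood.

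The proviso confines $\sigma/s$ to $[a^{-2},a^2]$, although a Kronecker product pairs every instance eigenvalue with every task eigenvalue. The result also leaves open what decomposability costs, and how much of that cost a few extra terms can recover.

### 1.3 Scope and objectives

Suppose that the eigenvalues of the two kernels decay as $i^{-1/\alpha}$ and $j^{-1/\beta}$ with $\beta\le\alpha$, and that $f$ has smoothness $r$. Put
$$\kappa=\frac\alpha\beta,\qquad \gamma_R=\alpha+\frac{\beta}{1+\kappa+\dots+\kappa^{R-1}},\qquad\gamma_\infty=\alpha .$$
Our main result, Theorem 3, is that the best risk attainable with $R$ decomposable terms has the exact order
$$\Phi_R=\Big(\frac{\Lambda\tau^2}{n}\Big)^{\frac{2r}{2r+\gamma_R}}+\Big(\frac{\tau_u^2}{m}\Big)^{\frac{2r}{2r+\alpha}}+\Big(\frac{\tau_v^2}{q}\Big)^{\frac{2r}{2r+\beta}}+m^{-\frac{2r}\alpha}+q^{-\frac{2r}\beta}.\tag{3}$$
Here $\Lambda=\min\{R,\log(n/\tau^2)\}$ if $\alpha=\beta$, and $\Lambda=1$ otherwise. The first term is zero if $\tau=0$.

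For example, take the kernel $\min(x,x')$ on $[0,1]$ on both sides, uniformly distributed objects, $m=q$, independent noise, and $f$ in the product RKHS. The optimal risks are then as follows.

| $R$ | 1 | 2 | 3 | any fixed $R$ | unrestricted |
|---|---|---|---|---|---|
| risk | $m^{-1}$ | $m^{-8/7}$ | $m^{-6/5}$ | $m^{-4R/(3R+1)}$ | $m^{-4/3}(\log m)^{2/3}$ |

The rate for $R$ terms is attained by adding and subtracting $2R-1$ ordinary two-step models.

Section 2 defines the methods. Section 3 treats admissibility (Theorem 1), a general risk bound (Theorem 2), the exact rates (Theorem 3) and the number of terms needed for optimality (Corollary 1). Section 4 discusses related work.

## 2 Pairwise learning with sums of two-step models

### 2.1 Kernels and spectra

Let $k$ and $g$ be measurable kernels on $\mathcal U$ and $\mathcal V$, bounded by one, with Gram matrices $\mathbf K$ and $\mathbf G$. Their RKHSs are assumed separable and dense in $L^2$, as is the case for universal kernels.

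Let $(\mu_i,\phi_i)$ and $(\omega_j,\psi_j)$ be the eigenpairs of the two integral operators, with eigenvalues in nonincreasing order. The eigenfunctions form orthonormal bases, and we write $f_{ij}=\langle f,\phi_i\otimes\psi_j\rangle$. Set
$$N_u(t)=1+\sum_i\frac{\mu_i}{\mu_i+t},\qquad F_u(t)=1+\operatorname*{ess\,sup}_u\sum_i\frac{\mu_i\phi_i(u)^2}{\mu_i+t},$$
and define $N_v,F_v$ likewise. One always has $N_u(t)\le F_u(t)\le1+1/t$.

### 2.2 Methods of Kronecker rank $R$

**Definition 1.** A method has *Kronecker rank at most $R$* if
$$\hat f=\sum_{l=1}^R(A_l\otimes B_l)\mathbf Y .$$
Here $A_l:\mathbb R^m\to L^2(\rho_u)$ is a linear map determined by the instances, and $B_l:\mathbb R^q\to L^2(\rho_v)$ is a linear map determined by the tasks. Their Hilbert–Schmidt norms must be square integrable.

The maps are otherwise arbitrary. They need not be kernel methods, and they may use $\rho_u$, $\rho_v$, the smoothness and the noise levels.

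A *filter* $\vartheta:[0,1]^2\to\mathbb R$ defines the predictor $\sum_{ij}c_{ij}k(u,u_i)g(v,v_j)$ through
$$\operatorname{vec}(c)=n^{-1}\vartheta(\mathbb I\otimes\mathbf K/m,\ \mathbf G/q\otimes\mathbb I)\operatorname{vec}(\mathbf Y).$$
Its *hat function* is $H(\sigma,s)=\sigma s\,\vartheta(\sigma,s)$. The filter has rank at most $R$ if it is a sum of $R$ products of a function of $\sigma$ and a function of $s$. A bounded filter of this kind gives a method as in Definition 1. Values of $\vartheta$ on the axes do not affect the predictor.

### 2.3 Staircase kernel ridge regression

A *chain* of length $J$ ending at $\lambda>0$ is a sequence $1=a_0\ge a_1\ge\dots\ge a_J=\lambda$. We put $b_l=\lambda/a_{l-1}$. The $J$ rectangles $(a_l,a_{l-1}]\times(b_l,1]$ form a staircase that covers $\{\sigma s>\lambda\}$.

A *profile* is the continuous distribution function $h$ of a positive random variable $Z$, satisfying $h(z)\le c_hz/(1+z)$. Write $M_\nu=\mathbb EZ^\nu$.

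**Definition 2.** The *staircase filter* has the hat function
$$H(\sigma,s)=\sum_{l=1}^Jw_l(\sigma)\,h(s/b_l),$$
where $w_1(\sigma)=h(\sigma/a_1)$ and $w_l(\sigma)=h(\sigma/a_l)-h(\sigma/a_{l-1})$ for $l\ge2$. We set $\vartheta=0$ on the axes.

This filter has rank at most $J$. Let $f^{\rm TS}_{a,b}$ denote two-step KRR with regularization parameters $ma$ and $qb$. The ridge profile $h(z)=z/(1+z)$ gives
$$\hat f=\sum_{l=1}^Jf^{\rm TS}_{a_l,b_l}-\sum_{l=2}^Jf^{\rm TS}_{a_{l-1},b_l}.\tag{4}$$
This is the combination formula of Griebel et al. (1992), applied to regularization parameters. For $J=1$ it is two-step KRR itself. The ridge profile has $M_\nu<\infty$ for $0\le\nu<1$.

For higher qualification we use, for an integer $p\ge1$,
$$h_p(z)=\Big(1-\prod_{j=1}^p\frac1{1+jz}\Big)\Big(1-\prod_{j=p+1}^{2p}\frac1{1+jz}\Big).$$
We have $h_p(z)=O(z^2)$ at zero and $1-h_p(z)=O(z^{-p})$ at infinity, so $M_\nu<\infty$ for $-1\le\nu<p$. By partial fractions, $h_p$ is a linear combination of the functions $jz/(1+jz)$, $j\le2p$. The predictor is therefore still a linear combination of $O(p^2J)$ two-step models.

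## 3 Theoretical considerations

Subsection 3.1 deals with filters, and Subsection 3.2 turns filter bounds into risk bounds. Subsection 3.3 shows that no array of rank $R$ is substantially cheaper than a staircase with $R$ steps. Subsection 3.4 combines these results. Three auxiliary properties are proved in the appendix.

### 3.1 Admissibility without comparable eigenvalues

Call a family $(\vartheta_\lambda)_{0<\lambda\le1}$ *admissible on the square with qualification $\bar\nu$* if $|H|$, $\lambda|\vartheta_\lambda|$ and $(\sigma s/\lambda)^\nu|1-H|$ are bounded uniformly in $\sigma,s,\lambda$, for each $0<\nu\le\bar\nu$. These are the usual conditions (Bauer et al., 2007), now imposed on all pairs of eigenvalues.

**Lemma 1.** Every staircase filter satisfies $0\le H\le1$ and
$$(\sigma+\lambda)(s+\lambda)\,\vartheta(\sigma,s)\le c_h^2,\tag{5}$$
$$(\sigma s)^\nu|1-H(\sigma,s)|\le\Gamma\lambda^\nu,\tag{6}$$
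for every $\nu>0$, with $\Gamma=M_\nu(2+M_\nu)$. In particular, the constants do not depend on the chain.

*Proof.* The $w_l(\sigma)$ are the probabilities that $Z$ falls in the disjoint intervals $(0,\sigma/a_1]$ and $(\sigma/a_{l-1},\sigma/a_l]$, $l\ge2$. They sum to $h(\sigma/\lambda)$. Since $b_l\ge\lambda$, we get $0\le H\le h(\sigma/\lambda)h(s/\lambda)$, which gives (5).

Markov's inequality gives $1-h(z)\le M_\nu z^{-\nu}$. Apply it to
$$1-H=1-h(\sigma/\lambda)+\sum_lw_l(\sigma)\big(1-h(s/b_l)\big)$$
to obtain
$$(\sigma s)^\nu(1-H)\le M_\nu\lambda^\nu\Big(1+\sum_lw_l(\sigma)(\sigma/a_{l-1})^\nu\Big).$$
The term $l=1$ is at most one. For $l\ge2$ we have $\sigma/a_{l-1}<Z$ on the $l$-th interval, so these terms sum to at most $M_\nu$. ∎

**Theorem 1 (Rank and admissibility).** Fix $\nu>0$.

(a) For all $R\ge1$ and $0<\lambda\le1$, some linear combination of two-step filters has rank at most $R$ and satisfies $0\le H\le1$, (6) and $\sup|\vartheta|\le C\lambda^{-1-1/R}$. The constants $\Gamma$ and $C$ depend only on $\nu$.

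(b) Let any filter of rank at most $R$ satisfy (6) with $\Gamma\ge1$ and $\lambda\le(10\Gamma)^{-1/\nu}$. Then $\sup|\vartheta|\ge c\lambda^{-1-1/R}$, where $c>0$ depends only on $\nu$ and $\Gamma$.

Hence rank $1+\lfloor\log(1/\lambda)\rfloor$ suffices for admissibility on the square with any prescribed qualification. Rank of order $\log(1/\lambda)$ is necessary for any positive qualification.

*Proof.* (a) Use $h_p$ with $p>\nu$ and $a_l=\lambda^{l/R}$. By Lemma 1, only the bound on $\vartheta$ remains. We have $h(s/b_l)\le c_hs\,a_l\lambda^{-1-1/R}$. On the $l$-th interval $a_l\le\sigma/Z$, so $\sum_lw_l(\sigma)a_l\le\sigma M_{-1}$. Thus $\vartheta\le c_hM_{-1}\lambda^{-1-1/R}$.

(b) Put $B=\sup|\vartheta|$, $\delta=1/10$, $\lambda'=(10\Gamma)^{1/\nu}\lambda\le1$, $t=(\lambda')^{1/R}$ and $t_0=\min\{1/2,2^{-1/\nu}\}$. Evaluating (6) at $(1,\lambda')$ gives $B\ge0.9/\lambda'$. So if $t>t_0$, then $B\lambda't\ge0.9\,t_0$.

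Suppose instead that $t\le t_0$ and $B\lambda't\le\delta$. Consider $M_{ll'}=H(t^l,t^{R-l'})$ for $0\le l,l'\le R$. The two arguments have product $\lambda't^{l-l'}$. For $l\le l'$, (6) gives $|1-M_{ll'}|\le\delta2^{l-l'}$. For $l>l'$ we have $|M_{ll'}|\le B\lambda't^{l-l'}\le\delta2^{l'+1-l}$. By Property 1, $M$ has rank $R+1$, a contradiction.

In both cases $B\ge c/(\lambda't)$, and $\lambda't\le(10\Gamma)^{2/\nu}\lambda^{1+1/R}$. This proves (b).

Finally, $\lambda^{-1/R}$ is bounded exactly when $\log(1/\lambda)/R$ is. When $0\le H\le1$, (6) for one exponent implies (6) for all smaller ones, with constant $\max\{1,\Gamma\}$. ∎

The comparability condition of Stock et al. therefore cannot be dropped for any single decomposable filter. Logarithmically many terms remove both that condition and the limit of $1/2$ on the qualification.

### 3.2 A risk bound and consistency

The next result needs no assumption on the decay of the spectra or the smoothness of $f$.

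**Theorem 2 (Setting D).** Let a staircase filter with $\lambda\le1/3$ satisfy (6) for some $\nu\in[1/2,1]$. Suppose that
$$m\ge200F_u(\lambda)\log(1/\lambda),\qquad q\ge200F_v(\lambda)\log(1/\lambda).\tag{7}$$
Then, with $C$ depending only on $c_h$ and $\Gamma$,
$$\mathbb E\|\hat f-f\|^2\le C\bigg[\sum_{i,j}f_{ij}^2\min\Big\{1,\frac{\lambda}{\mu_i\omega_j}\Big\}^{2\nu}+\frac{\tau_u^2N_u(\lambda)}m+\frac{\tau_v^2N_v(\lambda)}q+\frac{\tau^2}n\sum_{l=1}^JN_u(a_l)N_v(b_l)\bigg].$$

*Proof.* Let $\mathcal H$ be the product RKHS. Write $k_u=k(u,\cdot)$, $T_u=\mathbb E\,k_u\otimes k_u$ and $\hat T_u=m^{-1}\sum_ik_{u_i}\otimes k_{u_i}$, and likewise for tasks. On $\mathcal H$ define
$$T=T_u\otimes T_v,\quad\hat T=\hat T_u\otimes\hat T_v,\quad Q=(T_u+\lambda)\otimes(T_v+\lambda),\quad\hat Q=(\hat T_u+\lambda)\otimes(\hat T_v+\lambda).$$
Let $\Theta=\vartheta(\hat T_u\otimes I,I\otimes\hat T_v)$ and $S\mathbf Y=n^{-1}\sum_{ij}Y_{ij}k_{u_i}\otimes g_{v_j}$. Then $\hat f=\Theta S\mathbf Y$, and $\|\chi\|=\|T^{1/2}\chi\|_{\mathcal H}$ for $\chi\in\mathcal H$. The operators $\Theta,\hat T,\hat Q$ commute. We apply $S$ to a function through its values on the training dyads.

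Let $\mathcal G$ be the event that $T_u+\lambda\preceq4(\hat T_u+\lambda)$ and $T_v+\lambda\preceq4(\hat T_v+\lambda)$. On $\mathcal G$ we have $T\preceq Q\preceq16\hat Q$, so (5) yields
$$\|\Theta\chi\|\le16c_h^2\,\|Q^{-1/2}\chi\|_{\mathcal H}.\tag{8}$$
Split $f=f_1+f_2$, where $f_1\in\mathcal H$ collects the finitely many components with $\mu_i\omega_j>\lambda$. We bound the contribution of each part of (1) on $\mathcal G$, and then treat $\mathcal G^c$.

*The smooth part.* Write $f_1=T^{\nu-1/2}\chi$, with $\|\chi\|_{\mathcal H}^2=\sum_{\mu_i\omega_j>\lambda}f_{ij}^2(\mu_i\omega_j)^{-2\nu}$. We have $Sf_1=\hat Tf_1$. Since $0\le2\nu-1\le1$, the Löwner–Heinz inequality gives $T^{2\nu-1}\preceq(16\hat Q)^{2\nu-1}$. Also $(\sigma+\lambda)(s+\lambda)\le\sigma s+3\lambda$. Hence
$$\|\Theta Sf_1-f_1\|\le16\sup_{\sigma,s}\big[(\sigma s+3\lambda)^\nu(1-H)\big]\,\|\chi\|_{\mathcal H}\le16(\Gamma+3)\lambda^\nu\|\chi\|_{\mathcal H}.$$

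*The rough part.* Let $z_u=(T_u+\lambda)^{-1/2}k_u$, and define $z_v$ likewise. Then $\mathbb E\,z_u\otimes z_u\preceq I$, and $\|z_u\|^2\le F_u(\lambda)\le m$ almost surely. For a square-integrable Hilbert-valued function $\chi$, separating mean and variance gives
$$\mathbb E\Big\|\frac1m\sum_iz_{u_i}\otimes\chi(u_i)\Big\|^2\le\|\chi\|^2+\frac{F_u(\lambda)}m\|\chi\|^2\le2\|\chi\|^2 .\tag{9}$$
Applying (9) to the instances and then to the tasks gives $\mathbb E\|Q^{-1/2}Sf_2\|_{\mathcal H}^2\le4\|f_2\|^2$. By (8), $\mathbb E[1_{\mathcal G}\|\Theta Sf_2-f_2\|^2]\le C\|f_2\|^2$.

*Row and column effects.* We have
$$Q^{-1/2}S\varepsilon^u=\frac1m\sum_iz_{u_i}\otimes\frac1q\sum_j\varepsilon_i^u(v_j)z_{v_j}.$$
Given the objects, the summands in $i$ are independent and centered. By (9) for the tasks and by (2), the expected squared norm is at most
$$\frac2m\,\mathbb E\big[\|z_{u_1}\|^2\|\varepsilon^u_1\|^2\big]\le\frac{2\tau_u^2N_u(\lambda)}m .$$
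Now apply (8). Column effects are symmetric.

*The remainder.* Given the objects, $S\varepsilon$ is centered with covariance at most $(\tau^2/n)\hat T$. On $\mathcal G$ the conditional mean of $\|\Theta S\varepsilon\|^2$ is thus at most
$$\frac{16\tau^2}n\operatorname{tr}(\hat Q\Theta^2\hat T)\le\frac{16c_h^2\tau^2}n\operatorname{tr}(\Theta\hat T)\le\frac{16c_h^2\tau^2}n\sum_l\operatorname{tr}h(\hat T_u/a_l)\,\operatorname{tr}h(\hat T_v/b_l).$$
The two traces in each product are independent. Concavity of $X\mapsto\operatorname{tr}X(X+t)^{-1}$ gives $\mathbb E\operatorname{tr}h(\hat T_u/t)\le c_hN_u(t)$, and the same holds for tasks. This yields the last term of the bound.

*The event $\mathcal G^c$.* By Property 2, for each $(i,j)$ this event lies in an event of probability at most $2\lambda^6$ that involves only objects other than $u_i$ and $v_j$. So $\mathbb E[1_{\mathcal G^c}X^2]\le2\lambda^6\mathbb EX^2$ for every function $X$ of $(u_i,\xi_i,v_j,\zeta_j,\eta_{ij})$.

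Consider again the four parts of (1). Use conditional orthogonality across rows, columns and entries for the three respective noise parts, and Jensen's inequality for the remaining averages. This gives
$$\mathbb E\big[1_{\mathcal G^c}\|S\mathbf Y\|_{\mathcal H}^2\big]\le8\lambda^6V,\qquad V=\|f\|^2+\frac{\tau_u^2}m+\frac{\tau_v^2}q+\frac{\tau^2}n .$$
By (5), $\|\hat f\|\le c_h^2\lambda^{-2}\|S\mathbf Y\|_{\mathcal H}$ always. The contribution of $\mathcal G^c$ is therefore at most $C\lambda^2V$. The stated bound absorbs this, because $\mu_i\omega_j\le1$, $\nu\le1$ and $N_u,N_v\ge1$. ∎

In particular, two-step KRR is consistent for every $f\in L^2$ as soon as $\lambda\to0$ and $\lambda\min(m,q)/\log(1/\lambda)\to\infty$. For $f\in\mathcal H$, the choice $\lambda=\min(m,q)^{-1/2}$ gives excess risk $O(\min(m,q)^{-1/2})$ with no condition on the spectra.

The theorem also covers incomplete matrices. Suppose each label is observed independently with known probability $p_0$, and $\mathbb E[Y_{11}^2\mid u_1,v_1]\le\tau_0^2$. Divide the observed labels by $p_0$ and set the others to zero. This leaves $f,\varepsilon^u,\varepsilon^v$ unchanged, and (2) holds with $\tau^2=\tau_0^2/p_0$.

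### 3.3 Low rank forces large variance

From now on we fix $r>0$ and make the following assumption.

**Assumption 1.** For some $0<\beta\le\alpha<1$, all $i,j\ge1$ and all $0<t\le1$,
$$\mu_i\ge c_0i^{-1/\alpha},\qquad\omega_j\ge c_0j^{-1/\beta},\qquad F_u(t)\le C_0t^{-\alpha},\qquad F_v(t)\le C_0t^{-\beta}.$$

It holds, for instance, if $\mu_i\asymp i^{-1/\alpha}$, $\omega_j\asymp j^{-1/\beta}$ and the eigenfunctions are uniformly bounded. Unless stated otherwise, constants below depend only on $r,\alpha,\beta,c_0,C_0$.

The *cost* of a chain is $\sum_la_l^{-\alpha}b_l^{-\beta}$. Let $D_R(\lambda)$ be the infimum of the costs of chains of length at most $R$ ending at $\lambda$.

**Lemma 2.** Uniformly in $R\in\mathbb N\cup\{\infty\}$ and $\lambda\le1/3$,
$$D_R(\lambda)\asymp\begin{cases}\lambda^{-\gamma_R},&\alpha>\beta,\\ \min\{R,\log(1/\lambda)\}\,\lambda^{-\gamma_R},&\alpha=\beta.\end{cases}$$

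*Proof.* Put $L=\log(1/\lambda)$ and $x_l=\log(1/a_l)$. A chain of length $J$ costs $\sum_le^{E_l}$, where $E_l=\alpha x_l+\beta(L-x_{l-1})$.

Let $\pi_1,\dots,\pi_J$ be probabilities proportional to $\kappa^l$, and let $\mathrm{Ent}_J$ be their entropy. It equals $\log J$ if $\kappa=1$ and is bounded in $J$ if $\kappa>1$. Since $\alpha\pi_l=\beta\pi_{l+1}$ and $x_0=0$, the weighted sum telescopes:
$$\sum_l\pi_lE_l=\beta L+\alpha\pi_Jx_J,\qquad\text{and}\qquad\beta+\alpha\pi_J=\gamma_J.\tag{10}$$
As $x_J=L$, Jensen's inequality shows that the cost is at least $e^{\mathrm{Ent}_J}\lambda^{-\gamma_J}$.

For $\alpha>\beta$ this is the lower bound, since $\gamma_J\ge\gamma_R$. For $\alpha=\beta$ it reads $\lambda^{-\alpha}Je^{\alpha L/J}$. The function $Je^{\alpha L/J}$ decreases up to $J=\alpha L$, where it takes its minimum $e\alpha L$. So for $J\le R$ it is at least $\alpha\min\{R,L\}e^{\alpha L/R}$.

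For the upper bound take $J=\min\{R,1+\lfloor\beta L\rfloor\}$. Prescribe $E_l=\gamma_JL+\mathrm{Ent}_J+\log\pi_l$, and solve recursively for $x_1,\dots,x_J$ from $x_0=0$. By (10), $x_J=L$.

These values define a chain. Indeed, $\mathrm{Ent}_J\ge-\log\pi_J$ and $\log\kappa\le(\alpha-\beta)/\beta$, so
$$\alpha x_1\ge(\alpha-\beta)L-(J-1)\log\kappa\ge0 .$$
Moreover $\alpha(x_{l+1}-x_l)=\beta(x_l-x_{l-1})+\log\kappa$, so all increments are nonnegative.

The chain costs $e^{\mathrm{Ent}_J}\lambda^{-\gamma_J}$, and $J\le2\min\{R,L\}$. If $J<R$, then $(\gamma_J-\alpha)L\le\beta L/J\le1$, so $\lambda^{-\gamma_J}\le e\lambda^{-\gamma_R}$. ∎

The next lemma is the core of the lower bound. Think of $W_{ij}$ as the factor by which a method multiplies the coefficient $f_{ij}$. Small bias forces $W_{ij}\approx1$ when $\mu_i\omega_j\gg\lambda$. The lemma extracts a chain from any such array, without assuming positivity or monotonicity.

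**Lemma 3.** Let $W=(W_{ij})_{i,j\ge1}$ be a random array of rank at most $R<\infty$ such that
$$(\mu_i\omega_j)^r\,\mathbb E|1-W_{ij}|\le\lambda^r\quad\text{for all }i,j .$$
If $\lambda\le\lambda_0$, then $\sum_{ij}(\mathbb E|W_{ij}|)^2\ge cD_R(\lambda)$. The constants $c>0$ and $\lambda_0\in(0,1/3]$ may depend on $R$ in general, but not when $W$ is deterministic.

*Proof.* Let $\delta=1/10$ if $W$ is deterministic, and $\delta=1/(10(R+1))$ otherwise. Fix $\theta$ with $\theta^\beta\ge4$ and $\theta^r\ge2$. Let $L$ be the largest integer with $(\lambda\theta^{L+2}/c_0^2)^r\le\delta$, and choose $\lambda_0$ so that $L\ge0$.

*Block averages.* For integers $0\le x,x'\le L$, let $M(x,x')$ be the average of $W_{ij}$ over
$$\theta^{\alpha x}\le i<\theta^{\alpha(x+1)},\qquad\theta^{\beta(L-x')}\le j<\theta^{\beta(L-x'+1)} .$$
The matrix $M$ has rank at most $R$. Put $\Omega(x,x')=\theta^{\alpha x+\beta(L-x')}$. The blocks are disjoint and contain at least $\Omega(x,x')/4$ entries each, so
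$$\sum_{x,x'}\Omega(x,x')\big(\mathbb E|M(x,x')|\big)^2\le4\sum_{ij}(\mathbb E|W_{ij}|)^2 .\tag{11}$$
On a block, $\mu_i\omega_j\ge c_0^2\theta^{-(L+2+x-x')}$. Hence
$$\mathbb E|1-M(x,x')|\le\delta2^{x-x'}\quad\text{for }x\le x'.\tag{12}$$

*A greedy chain.* Set $x_0=0$. Given $x_0,\dots,x_{l-1}$, let $x_l$ be the smallest integer $x\in(x_{l-1},L]$ such that
$$\mathbb E|M(x,x_{l'})|\le\delta2^{l'+1-l}\quad\text{for all }l'<l.\tag{13}$$
If there is none, set $x_l=L+1$ and $J=l$, and stop.

If $J>R$, then (12), (13) and Property 1 would make $(M(x_l,x_{l'}))_{0\le l,l'\le R}$ invertible with positive probability. Thus $J\le R$.

*Its cost.* For each $1\le l\le J$ there is an $l'<l$ with
$$\mathbb E|M(x_l-1,x_{l'})|\ge\delta2^{l'+1-l}.$$
If $x_l-1=x_{l-1}$, this follows from (12) with $l'=l-1$. Otherwise it holds because $x_l-1$ failed (13). Since $x_{l-1}-x_{l'}\ge l-1-l'$, we also have
$$\Omega(x_l-1,x_{l'})\ge\theta^{-\alpha}4^{\,l-1-l'}\,\Omega(x_l,x_{l-1}).$$
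So row $x_l-1$ contributes at least $\delta^2\theta^{-\alpha}\Omega(x_l,x_{l-1})$ to the left side of (11). These $J$ rows are distinct.

The chain $a_l=\theta^{-x_l}$ ends at $\lambda'=\theta^{-L-1}$ and costs $\theta^\beta\sum_l\Omega(x_l,x_{l-1})$. Therefore
$$4\sum_{ij}(\mathbb E|W_{ij}|)^2\ge\delta^2\theta^{-\alpha-\beta}D_R(\lambda').$$
Finally, $\lambda'\le1/4$, and $\lambda'\asymp\lambda$ with constants that depend on $R$ only through $\delta$. Lemma 2 gives $D_R(\lambda')\asymp D_R(\lambda)$. ∎

### 3.4 The exact rate for every Kronecker rank

Fix the kernels and the laws $\rho_u,\rho_v$. Let $\mathcal P$ be the set of models of Subsection 1.1 that satisfy (2) and
$$\sum_{ij}f_{ij}^2(\mu_i\omega_j)^{-2r}\le1 .$$
For $r=1/2$ this is the unit ball of the product RKHS.

Let $\mathcal E_R$ be the infimum of $\sup_{\mathcal P}\mathbb E\|\hat f-f\|^2$ over methods of Kronecker rank at most $R$. Let $\mathcal E_\infty$ be the infimum over all estimators, linear or not.

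**Theorem 3 (Setting D).** Suppose that Assumption 1 holds, $\tau^2\le n/3$, $\tau_u^2\le m$ and $\tau_v^2\le q$. Let $\Phi_R$ be given by (3).

(a) For all $R\in\mathbb N\cup\{\infty\}$,
$$c\,\Phi_R\le\mathcal E_R\le C\,\Phi_R,$$
with constants independent of $R,m,q,\tau,\tau_u,\tau_v$.

(b) If $r\le1$, a staircase filter of rank at most $R$ has worst-case risk at most
$$C\big[\Phi_R+(m^{-1}\log m)^{2r/\alpha}+(q^{-1}\log q)^{2r/\beta}\big].$$
When the bracket exceeds a fixed constant, the zero predictor is used instead. The profile $h_2$ always works, and the plain formula (4) works if $r<1$ or $R=1$.

(c) For finite $R$, part (a) remains true if all the maps $A_l,B_l$ may depend on both instances and tasks. In that case $c$ may depend on $R$.

*Proof.* Write $x=\tau^2/n$. Denote the first three terms of (3) by $\lambda_1^{2r},\lambda_2^{2r},\lambda_3^{2r}$. All three are at most one.

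Let $\lambda>0$ satisfy $\max\{\lambda_1,\lambda_2,\lambda_3\}\le\lambda\le1/3$. If $x>0$, then $\log(1/\lambda)\le C\log(1/x)$. Lemma 2 therefore gives a chain of length at most $R$, ending at $\lambda$, for which
$$x\cdot\text{cost}+\frac{\tau_u^2\lambda^{-\alpha}}m+\frac{\tau_v^2\lambda^{-\beta}}q\le C\lambda^{2r}.\tag{14}$$
If a value of $\lambda$ chosen below exceeds $1/3$, the zero predictor already has risk at most $1\le C\lambda^{2r}$.

*Proof of (b).* With $C_1=200C_0/\beta$, take
$$\lambda=\max\big\{\lambda_1,\lambda_2,\lambda_3,(C_1m^{-1}\log m)^{1/\alpha},(C_1q^{-1}\log q)^{1/\beta}\big\}.$$
Then (7) holds. Apply Theorem 2 with $\nu=\max\{r,1/2\}$. Its first term is at most $\lambda^{2r}$, and (14) bounds the others. Condition (6) comes from Lemma 1, except for the ridge profile with $R=r=1$. There $1-H\le\lambda/\sigma+\lambda/s$ gives $\Gamma=2$.

*Upper bound in (a).* Take $\lambda=\max\{\lambda_1,\lambda_2,\lambda_3,m^{-1/\alpha}\}$ and the chain in (14). Let $\Pi$ be the orthogonal projection onto those $\phi_i\otimes\psi_j$ for which $(\mu_i,\omega_j)$ lies in the staircase. Let $A$ and $B$ be the maps of Property 3 for instances and tasks. Then $\hat f=\Pi(A\otimes B)\mathbf Y$ has Kronecker rank at most $R$.

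The staircase covers $\{\sigma s>\lambda\}$, so $\|\Pi f-f\|\le\lambda^r$. Write
$$(A\otimes B)f-f=((A-I)\otimes I)f+(A\otimes(B-I))f .$$
Apply Property 3 coordinatewise, conditioning on the tasks in the second term. The mean squared norm is at most $C(m^{-2r/\alpha}+q^{-2r/\beta})$.

At most $2C_0t^{-\alpha}$ of the $\mu_i$ exceed $t$, and likewise for the $\omega_j$. By Property 3 and independence of $A$ and $B$, the remainder $\varepsilon$ contributes at most
$$\tau^2\,\mathbb E\|\Pi(A\otimes B)\|_{\rm HS}^2\le Cx\cdot\text{cost}.$$
The vectors $B\varepsilon_i^u$ are conditionally independent and centered, and $\mathbb E[\|B\varepsilon_i^u\|^2\mid u_1,\dots,u_m]\le6\tau_u^2$. Let $d=\#\{i:\mu_i>\lambda\}$, and let $\Pi_d$ project onto $\phi_1,\dots,\phi_d$. The row effects then contribute at most
$$6\tau_u^2\,\mathbb E\|\Pi_dA\|_{\rm HS}^2\le C\tau_u^2\lambda^{-\alpha}/m .$$
Column effects are symmetric, and (14) completes the upper bound.

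*Lower bound: reduction for the first term.* Let $x>0$. It suffices to prove
$$\mathcal E_R\ge c\min\{\lambda^{2r},\,xD_R(\lambda)\}\qquad\text{for all }\lambda\le\lambda_0.\tag{15}$$
Indeed, take $\lambda=\min\{\lambda_0,\lambda_1\}\ge\lambda_0\lambda_1$. Since $\Lambda x\le\sqrt x$ and $\gamma_R\le2$, we have $\log(1/\lambda)\ge\log(1/x)/(4r+4)$. Lemma 2 then gives $xD_R(\lambda)\ge cx\Lambda\lambda_1^{-\gamma_R}=c\lambda_1^{2r}$.

*Proof of (15) for finite $R$.* Let $\mathcal A=\sum_lA_l\otimes B_l$ have worst-case risk $\mathcal E$. We may assume $\mathcal E\le\lambda^{2r}$. Let $\boldsymbol\phi_i\in\mathbb R^m$ and $\boldsymbol\psi_j\in\mathbb R^q$ list the values of the eigenfunctions on the training objects. The array
$$W_{ij}=\big\langle\mathcal A(\boldsymbol\phi_i\boldsymbol\psi_j^\top),\phi_i\otimes\psi_j\big\rangle=\sum_{l=1}^R\langle A_l\boldsymbol\phi_i,\phi_i\rangle\langle B_l\boldsymbol\psi_j,\psi_j\rangle$$
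has rank at most $R$.

The noiseless model $f=(\mu_i\omega_j)^r\phi_i\otimes\psi_j$ belongs to $\mathcal P$. Hence $(\mu_i\omega_j)^r\mathbb E|1-W_{ij}|\le\lambda^r$.

The model with independent $N(0,\tau^2)$ labels also belongs to $\mathcal P$. Since $\mathbb E\|\boldsymbol\phi_i\boldsymbol\psi_j^\top\|_{\rm F}^2=n$, Cauchy–Schwarz gives
$$\mathcal E\ge\tau^2\,\mathbb E\|\mathcal A\|_{\rm HS}^2=\tau^2\sum_{ij}\mathbb E\|\mathcal A^*(\phi_i\otimes\psi_j)\|_{\rm F}^2\ge x\sum_{ij}(\mathbb E|W_{ij}|)^2 .$$
Lemma 3 now gives (15) in the situation of (c).

Under Definition 1, the two factors in each summand of $W_{ij}$ are independent. So the deterministic array $\mathbb EW$ also has rank at most $R$. Applying Lemma 3 to $\mathbb EW$ gives (15) with constants free of $R$.

*Proof of (15) for $R=\infty$.* We use a standard consequence of Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Suppose a function is observed with independent $N(0,t^2)$ errors at $N$ random points with a common marginal law. Suppose the model contains the ball of radius $\lambda^r$ in a $d$-dimensional subspace of $L^2$. Then every estimator has worst-case risk at least
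$$\tfrac14\min\{\lambda^{2r},\,dt^2/(4N)\}.\tag{16}$$
To see this, take coefficients $\pm\delta$ with $\delta^2=\min\{\lambda^{2r}/d,\,t^2/(4N)\}$. Neighbouring sign patterns have Kullback–Leibler divergence $2N\delta^2/t^2\le1/2$, whether or not the points are independent. Their total variation distance is then at most $1/2$, and the lemma gives $d\delta^2/4$.

Use (16) with $N=n$, $t=\tau$ and the span of those $\phi_i\otimes\psi_j$ with $\mu_i\omega_j\ge\lambda$. The indicator of this index set is a deterministic array of finite rank that satisfies the hypothesis of Lemma 3. Hence $d\ge cD_\infty(\lambda)$, which proves (15).

*The second and third terms.* These bounds and the next hold for all estimators. Take $Y_{ij}=(\chi(u_i)+\tau_u\xi_i)\psi_1(v_j)$, with independent standard normal $\xi_i$. An estimator of $f=\chi\otimes\psi_1$ yields an estimator of $\chi$ with no larger error. It is based on $m$ noisy values of $\chi$ and independent randomness.

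Apply (16) with $N=m$, $t=\tau_u$, $\lambda=\min\{c_0^2,\lambda_2\}$ and $d=\#\{i:\mu_i\omega_1\ge\lambda\}\ge c\lambda^{-\alpha}$. This gives $c\lambda_2^{2r}$. Exchanging instances and tasks gives $c\lambda_3^{2r}$.

*The last two terms.* Use the same model without noise. Draw $\chi$ uniformly from the sphere of radius $(\mu_{2m}\omega_1)^r$ in the span of $\phi_1,\dots,\phi_{2m}$. The functions in this span that vanish at all $u_i$ form a subspace of dimension at least $m$. Changing the sign of the component of $\chi$ in that subspace preserves both the prior and the data. The Bayes risk is therefore at least $\frac12(\mu_{2m}\omega_1)^{2r}\ge cm^{-2r/\alpha}$. Tasks are symmetric. ∎

Only the first term of (3) depends on $R$. When row or column effects dominate, ordinary two-step KRR is therefore already optimal, within the range of part (b). When the first term dominates, the rank matters as follows.

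**Corollary 1.** Let $m\asymp q\to\infty$, $r>\alpha/2$, $\tau=1$ and $\tau_u=\tau_v=0$. Each fixed $R$ has optimal risk of order $n^{-2r/(2r+\gamma_R)}$, so every additional term improves the exponent. A sequence $R=R_n$ satisfies $\mathcal E_R=O(\mathcal E_\infty)$ if and only if
$$R\ge\frac{\log\log n}{\log(\alpha/\beta)}-O(1)\quad\text{when }\alpha>\beta,\qquad\qquad\liminf\frac R{\log n}>0\quad\text{when }\alpha=\beta .$$
For $r\le1$, staircase filters attain all of these rates.

*Proof.* Since $r>\alpha/2$, the first term of (3) dominates the last two, even with the logarithms of Theorem 3(b).

If $\alpha>\beta$, then $\log(\mathcal E_R/\mathcal E_\infty)=\Theta(\kappa^{-R}\log n)+O(1)$, which gives the first condition.

If $\alpha=\beta$, the ratio is bounded for $R\ge\log n$. For $R\le\log n$ put $y=(\log n)/R\ge1$. Then
$$\log(\mathcal E_R/\mathcal E_\infty)=\Theta(y)-\frac{2r}{2r+\alpha}\log y+O(1),$$
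which is bounded exactly when $y$ is. ∎

For unequal spectra, statistical optimality thus needs exponentially fewer terms than admissibility does in Theorem 1.

## 4 Related work

### 4.1 Rates for kernel and dyadic regression

For i.i.d. examples, rates for spectral methods go back to Caponnetto and De Vito (2007) and Bauer et al. (2007). The operator comparisons in Theorem 2 follow this line of work, and the bounds on $F_u,F_v$ play the role of the embedding condition of Fischer and Steinwart (2020). The logarithm in $\Phi_\infty$ for $\alpha=\beta$ is familiar from tensor product splines (Lin, 2000).

Graham et al. (2021) obtain pointwise and uniform minimax rates for dyadic regression over Hölder classes, in a version of our data model with a single population of objects. They find that object effects make the number of objects the effective sample size. The second and third terms of (3) express the same phenomenon, and our lower bound for them adapts their reduction to regression on a single object. These works do not constrain the Kronecker rank.

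### 4.2 Multilevel and low-rank methods

Telescoping sums of tensor products are due to Smolyak (1963), and the signed form (4) to Griebel et al. (1992). Griebel et al. (2025) use them for kernel interpolation. Property 3 adapts the multilevel Monte Carlo method of Krieg (2019) to noisy values.

The closest statistical work is that of Jin et al. (2023) on learning linear operators from i.i.d. pairs. They fit a staircase between a bias contour and a variance contour. With $O(\log\log n)$ ridge levels, or $O(\log n)$ in a borderline case, they reach the optimal rate up to logarithms. The idea that so few levels can suffice is theirs. Similar balanced grids occur in batched bandits (Perchet et al., 2016).

Approximation of a given operator by one of low Kronecker rank is studied by Grasedyck (2004) and Dressler et al. (2022). Our lower bounds do not assume that the method approximates any particular operator.

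To our knowledge, the new contributions here are the exact risk at every rank, the lower bound against all linear methods of that rank, the resulting necessity of $\log n$ or $\log\log n$ terms, and Theorem 1.

## 5 Conclusions

Two-step KRR is the first member of a hierarchy whose optimal risk is given by (3) at every level. Signed sums of two-step models remove both the eigenvalue restriction and the qualification limit in the analysis of Stock et al. (2018), and Corollary 1 says how many terms optimality requires.

Three limits should be noted. The lower bounds for finite $R$ concern methods that are linear in the labels, so they do not cover label-dependent tuning. Our parameter choices use the smoothness, the decay exponents and the noise levels. Finally, the estimator that covers $r>1$ and removes the logarithms from Theorem 3(b) uses the population eigenfunctions, whereas staircase filters need only kernel evaluations.

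## Appendix: Matrix and sampling properties

The first property says that a nearly triangular matrix has full rank.

**Property 1.** Let $\delta\le1/10$, and let $M$ be a square matrix with
$$|1-M_{ll'}|\le\delta2^{l-l'}\quad(l\le l'),\qquad|M_{ll'}|\le\delta2^{l'+1-l}\quad(l>l').$$
Then $M$ is invertible. If $M$ is random of size $R+1$ and the bounds hold in expectation with $\delta\le1/(10(R+1))$, then $M$ is invertible with positive probability.

*Proof.* Let $M^0$ have ones on and above the diagonal and zeros below. Its inverse is the identity minus a shift, so it has norm at most two. It thus suffices to show $\|M-M^0\|<1/2$.

In the deterministic case, every absolute row and column sum of $M-M^0$ is at most $4\delta$, so its norm is at most $0.4$. In the random case, the expected sum of all its absolute entries is at most $4\delta(R+1)\le0.4$. ∎

The second property compares the empirical and population covariance operators while ignoring one object.

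**Property 2.** Assume (7) and $\lambda\le1/3$. For each $i_0$ there is an event of probability at least $1-\lambda^6$, determined by $(u_i)_{i\ne i_0}$, on which $T_u+\lambda\preceq4(\hat T_u+\lambda)$. The same holds for tasks.

*Proof.* We use the following inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i\preceq I$ be independent centered Hermitian matrices with $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\|V\|^{1/2}+1/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+t/3}\Big).$$
The bound below is dimension-free, so it passes to the RKHS through increasing finite-dimensional compressions.

Let $z_u=(T_u+\lambda)^{-1/2}k_u$, $\Sigma=\mathbb E\,z_u\otimes z_u$, $F=F_u(\lambda)$ and $m'=m-1\ge100F\log(1/\lambda)$. Take $X_i=\Sigma-z_{u_i}\otimes z_{u_i}$ for $i\ne i_0$. Then $X_i\preceq I$ and $\mathbb EX_i^2\preceq F\Sigma$.

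Let $V=m'F\Sigma'$, where $\Sigma'$ is $\Sigma$ with its top eigenvalue raised to one. Then $\|V\|=m'F$ and $\operatorname{tr}V/\|V\|\le2/\lambda$. The value $t=m'/2$ is allowed, and the probability is at most
$$8\lambda^{-1}e^{-m'/(10F)}\le8\lambda^9\le\lambda^6 .$$
Outside this event, $\sum_{i\ne i_0}z_{u_i}\otimes z_{u_i}\succeq m'(\Sigma-I/2)$. Hence $m\hat T_u\succeq m'(T_u-\lambda)/2$, and so $T_u-\lambda\preceq4\hat T_u$. ∎

The last property supplies the base learner for Theorem 3(a). Let $\Pi_d$ project onto $\phi_1,\dots,\phi_d$, and let $\|\chi\|_r^2=\sum_i\mu_i^{-2r}\langle\chi,\phi_i\rangle^2$.

**Property 3 (after Krieg, 2019).** Under Assumption 1 there is a linear map $A:\mathbb R^m\to L^2(\rho_u)$, determined by the instances and with range in the span of finitely many fixed $\phi_i$, such that
$$\mathbb E\|A\chi-\chi\|^2\le\min\big\{2\|\chi\|^2,\ Cm^{-2r/\alpha}\|\chi\|_r^2\big\},\qquad\mathbb E\|\Pi_dA\|_{\rm HS}^2\le\frac{Cd}m$$
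for all $\chi\in L^2(\rho_u)$ and all $d$. Here $A\chi$ means $A$ applied to $(\chi(u_i))_i$. The same holds for tasks, with $q$ and $\beta$.

*Proof.* Assumption 1 gives, almost everywhere,
$$\sum_{i\le d}\phi_i(u)^2\le2F_u(\mu_d)\le2C_0\mu_d^{-\alpha}\le C_2d .$$
Integrating the first two inequalities also gives $\mu_d\le(2C_0/d)^{1/\alpha}$.

Let $L=\lfloor\log_2m\rfloor-1$, so that $2^L>m/4$. Choose disjoint sets $I_0,\dots,I_L$ of instance indices with $|I_l|=2^l$. Put $t=2^{-2r/\alpha}$ and $d_l=\lfloor t2^l/(2C_2)\rfloor$. For $y\in\mathbb R^m$ set $\chi_{-1}=0$,
$$\chi_l=\chi_{l-1}+2^{-l}\sum_{j\in I_l}\big(y_j-\chi_{l-1}(u_j)\big)\sum_{i\le d_l}\phi_i(u_j)\phi_i,$$
and $Ay=\chi_L$.

Suppose that $y_j$ equals $\chi(u_j)$ plus independent centered noise of variance $\varrho$. Let $e_l=\mathbb E\|\chi_l-\chi\|^2$. Given the earlier sets, $\chi_l$ has mean $\Pi_{d_l}\chi$. Bounding its variance by the second moment gives
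$$\mathbb E\|\Pi_d(\chi_l-\Pi_{d_l}\chi)\|^2\le C_2\min\{d,d_l\}\,2^{-l}(e_{l-1}+\varrho).\tag{17}$$
In particular,
$$e_l\le\|\chi-\Pi_{d_l}\chi\|^2+\tfrac t2(e_{l-1}+\varrho).$$
The first term on the right is at most $\min\{\|\chi\|^2,Ct^l\|\chi\|_r^2\}$, where we may take $C\ge1$.

For $\varrho=0$, induction gives $e_l\le2\min\{\|\chi\|^2,Ct^l\|\chi\|_r^2\}$. At $l=L$ this is the first claim. For $\chi=0$ and $\varrho=1$, induction gives $e_l\le1$. Then (17) at $l=L$ yields $\mathbb E\|\Pi_dA\|_{\rm HS}^2\le8C_2d/m$. ∎
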